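# A DEPTH-INDEPENDENT BASIN OF ATTRACTION FOR DEEP LEARNING OF POLYNOMIALS WITH SHARED WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We train all the weights of a dense ReLU encoder–decoder network with shared layers by mini-batch gradient descent with a small constant step. The data are finitely many values of a non affine polynomial in $d$ variables, and the required width and number of data depend only on the degree and on $d$. For a suitable training set, we prove that there is a ball of initial weights, independent of the depth, from which the $L^\infty$ error on the whole cube becomes exponentially small in the depth. The number of epochs is proportional to the depth. Random training points and Gaussian initial weights therefore reach accuracy $\varepsilon$ with a probability bounded below independently of $\varepsilon$. This bound is not explicit and may be very small. With restarts, a certified approximation is obtained in $O(|\log\varepsilon|^2)$ real arithmetic operations on average. Without sharing, at fixed width, the probability of success is at most a positive power of $\varepsilon$.

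*2020 Mathematics Subject Classification.* 65D15, 65K10, 68T07.
*Keywords.* Deep Learning, polynomials, gradient descent, weight sharing, stability.

## 1. Introduction

Narrow ReLU networks approximate polynomials with an error which is exponentially small in the depth. This fact goes back to Yarotsky's network for $x^2$ [15] and underlies much of the approximation theory of deep networks. Després and Ancellin [9] explained it by a contractive functional equation. Després [8] turned this equation into a convergent algorithm for univariate polynomials, motivated by a question of DeVore on stability.

The algorithm of [8] avoids non convex optimization. Its inner functions are prescribed, and the layers are fitted one at a time by exact convex minimizations in $L^\infty$. The cost of evaluating the result is exponential in the depth. This leaves a basic question open. Can ordinary training, where all the weights start at random and follow the gradient together, attain the exponential rate?

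We prove that it can, with a probability which does not decay with the depth, when the layers share their weights. Let $H$ be a polynomial of degree $n\ge2$ on $\Omega=[-1,1]^d$, and set $p=\binom{n+d}{d}$ and $q=p-d-1$.

- The network $F_L$ is a dense U-Net [14] with $4L$ hidden layers, shared weights, and any fixed width $N\ge3q$. No weight is frozen or constrained.
- It is trained by mini-batch gradient descent with step $\eta$ on the least squares loss at $M\ge(q+1)p$ fixed points. For $H(x)=x^2$ one can take $N=3$ and $M=6$.
- The points must satisfy a rank condition. Uniform random points do so with positive probability, which tends to one as $M$ grows. There is then a ball of initial weights, of radius $\varrho$ **independent of $L$**, from which the weights $\theta^t$ after $t$ epochs satisfy
$$\|F_L(\theta^t)-H\|_{L^\infty(\Omega)}\le C\left(e^{-\sigma\eta t}+3^{-L/d}\right)$$
for $L\ge L_0$, $\eta\le\eta_0$ and $\eta t\le\varrho\,3^{L/d}$ (Theorem 4.1).
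- With Gaussian initialization, restarts and an a posteriori test which uses $H$, accuracy $\varepsilon$ is reached almost surely. The mean cost is $O(|\log\varepsilon|^2)$ real operations (Theorem 4.2).
- If the layers are independent and the width is fixed, a Gaussian initialization succeeds with probability $O(\varepsilon^a)$ for some $a>0$, however long the training (Proposition 5.1).

The constants depend on $H$, $N$ and the training set, and we do not estimate them. In particular we do not claim that a typical run succeeds.

The closest convergence results known to us are the following. Fehrman, Gess and Jentzen [10] prove local convergence of stochastic gradient descent under the assumption that the minimizers form a non degenerate manifold. Jentzen and Riekert [11] obtain convergence with random restarts for one hidden layer and piecewise linear targets. We follow this strategy. What is new is that non degeneracy is proved at infinite depth, for curved targets and for all the weights, and that the estimates hold uniformly at finite depth.

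Other results concern the training loss only [4], or networks designed to simulate another algorithm [2]. Networks initialized near known constructions are studied numerically in [7, 13]. Fixed recurrent networks which approximate functions by running longer are constructed, without training, in [1]. Two devices used below have precedents: the vector form of a self-similarity relation [6], and groups of neurons which are active in turn [1].

Section 2 describes the network and constructs weights which reproduce $H$ at infinite depth. Section 3 proves that they lie on a non degenerate manifold of solutions. The convergence theorems are in Section 4. Section 5 treats independent layers, and Section 6 discusses complexity and open problems.

## 2. A functional equation

Let $P^n$ be the space of polynomials of degree at most $n$ in $d$ variables, of dimension $p$. We fix $H$ of degree exactly $n\ge2$ and a width $N\ge3q$. Note that $3q\ge2d+1$. The function $R(x)=\max(0,x)$ acts componentwise. We set
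$$\lambda=2^{1/d},\qquad\Lambda=(5/2)^{1/d},\qquad K=3^{-1/d},$$
so that $\lambda<\Lambda$, $\lambda^{-2}<K$ and $K\Lambda<1$.

The space $\mathbb R^d$ carries the norm $\max_i\lambda^{-i}|x_i|$, the space $\mathbb R^q$ the maximum norm, and matrices the induced norms. The norm of a function is that of $L^\infty(\Omega)$. Constant vectors are written $\mathbf 1$ and $\mathbf 2$.

The hidden layers are $u_0,\dots,u_{2L-1}\in\mathbb R^N$ (the encoder) and $v_{2L-1},\dots,v_0\in\mathbb R^N$ (the decoder):
$$\begin{aligned}
&u_0=R(W_0x+b_0),&&u_{j+1}=R(W_1u_j+b_1),\\
&v_{2L}=0,&&v_j=R(W_2v_{j+1}+W_3u_j+b_2),\qquad F_L(\theta,x)=W_4v_0+b_3 .
\end{aligned}\tag{2.1}$$
The vector $\theta$ collects all the entries of the $W_i$ and $b_i$, and carries the Euclidean norm. Its dimension does not depend on $L$. As in [8], an additional level composes the previous function with an inner map. Here there is a single inner map and the functions are vector valued.

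We first isolate weights for which two consecutive levels form a contraction. Select in the encoder groups of neurons $\mathsf a,\mathsf a',\mathsf g$ of sizes $d,d,1$. Select in the decoder groups $\mathsf y,\mathsf y',\mathsf h$, each of size $q$. Consider the following *pattern*.

- For even $j$, the groups $\mathsf a$ and $\mathsf y$ are on.
- For odd $j$, the groups $\mathsf a'$ and $\mathsf y'$ are on, and $\mathsf g$ and $\mathsf h$ are free.
- All other neurons are off.

Let us compute formally, replacing $R$ by the identity for a neuron which is on and by zero for a neuron which is off. The group $\mathsf a$ of $u_0$ carries an affine function $\iota(x)$, which we suppose invertible. If $u_{2k}$ carries $\iota(x)$ and $v_{2k+2}$ carries $y\in\mathbb R^q$, then $u_{2k+2}$ carries $\iota(E(x))$ and $v_{2k}$ carries $D(x,y)$, where
$$g=R(\gamma(x)),\qquad E(x)=E_-(x)+g\,\omega,\qquad D(x,y)=D_-(x,g,y)+V\,R(G(x,g,y)).\tag{2.2}$$
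Here $\gamma,E_-,D_-,G$ are affine maps, $\omega\in\mathbb R^d$, and $V$ is a $q\times q$ matrix. If $v_0$ carries $y$, the output has the form $c\cdot y+c_0$. All these coefficients are rational functions of $\theta$. We also write
$$\gamma_+=\gamma,\qquad\gamma_-=0,\qquad E_+=E_-+\gamma\,\omega,\qquad D_+=D_-+VG .$$

**Definition 2.1.** The weights $\theta$ are *admissible* if $\iota$ is invertible and the following hold.

- (A1) $E$ maps $\Omega$ into its interior, and the linear parts of $E_\pm$ have norm $<\Lambda$.
- (A2) $\|\partial_yD_-+V\Sigma\,\partial_yG\|<K$ for every diagonal matrix $\Sigma$ with entries in $\{0,1\}$.
- (A3) For some cube $Y=[0,2S]^q$, $D$ maps $\Omega\times Y$ into the interior of $Y$. Moreover, for all $(x,y)\in\Omega\times Y$, the argument of $R$ in the formal computation ($u_0$ included) is positive for the neurons which are on and negative for those which are off.

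These conditions define an open set. On this set the formal computation is the true one, so
$$F_L=c\cdot f_L+c_0,\qquad f_0=0,\qquad f_{k+1}=\mathcal Tf_k,\qquad \mathcal Tf(x)=D\big(x,f(E(x))\big).\tag{2.3}$$
By (A2), $\mathcal T$ is a contraction of $C^0(\Omega)^q$ with constant $K$. Hence every $\Psi\in C^0(\Omega)^q$ satisfies
$$\|f_L-\Psi\|\le K^L\|\Psi\|+\frac{\|\mathcal T\Psi-\Psi\|}{1-K}.\tag{2.4}$$
We deduce the a posteriori bound $\|F_L-H\|\le\mathcal E_L(\theta)$, where
$$\mathcal E_L(\theta)=\inf_{\Psi\in(P^n)^q}\left\{\|c\cdot\Psi+c_0-H\|+|c|_1\left(K^L\|\Psi\|+\frac{\|\mathcal T\Psi-\Psi\|}{1-K}\right)\right\}.\tag{2.5}$$

Next we choose the inner map. Set $\Omega_0=(-\frac34,\frac34)^d$, $\Omega_\pm=\{x\in\Omega:\pm\gamma(x)>0\}$ and $\phi_\pm=E_\pm^{-1}$. For a word $w=(s_1,\dots,s_k)$ of signs, write $\phi_w=\phi_{s_1}\circ\cdots\circ\phi_{s_k}$ and $|w|=k$. The empty word gives the identity.

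**Lemma 2.1.** *There is a map $E$ of the form (2.2) which satisfies (A1), has invertible branches $E_\pm$, and has the following properties.*

1. *There is a basis $m\in(P^n)^q$ of $P^n$ modulo $P^1$, and there are matrices $A_\pm$ of norm $<K$, such that $m\circ\phi_\pm-A_\pm m$ is affine.*
2. *One has $\phi_\pm(0)\in\Omega_0$, and $\phi_w(\Omega_0)\subset\Omega_{s_1}$ for $1\le|w|\le q$.*
3. *The polynomials $H\circ\phi_w$ with $|w|\le q$ span $P^n$ modulo $P^1$.*

*Proof.* • Start from $E^0(x)=(x_2,\dots,x_d,2|x_1|-1)$, with $\gamma(x)=x_1$. The linear parts of its branches have norm $\lambda$. The inverse branches
$$\phi^0_\pm(x)=\left(\pm\tfrac{x_d+1}{2},x_1,\dots,x_{d-1}\right)$$
send the open cube into its two open halves. So property 2 holds, and the closure of $\phi_w^0(\Omega_0)$ lies in the interior of $\Omega_{s_1}$.

Let $\xi_i=\kappa\lambda^{-i}x_i$ with $\kappa>0$, and let $m$ list the monomials $\xi^\alpha$ with $2\le|\alpha|\le n$. One has
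$$\xi_1\circ\phi_\pm^0=\pm\lambda^{-1}(\xi_d+\kappa/2),\qquad\xi_{i+1}\circ\phi^0_\pm=\lambda^{-1}\xi_i .$$
The absolute sum of row $\alpha$ of $A_\pm$ is thus at most $((1+\kappa/2)/\lambda)^{|\alpha|}$. This is less than $K$ for small $\kappa$, which gives property 1.

All these properties persist under small changes of $(E_-,\omega,\gamma)$. Multiplying $E^0$ by a number slightly less than one sends $\Omega$ into its interior. Hence (A1) and properties 1 and 2 hold on a non empty open set of parameters $(E_-,\omega,\gamma)$.

• Property 3 states that one of finitely many minors does not vanish. These minors are rational functions of the parameters. So property 3 holds on a dense set as soon as it holds for one choice with invertible branches.

Take $E_-(x)=(\pi_1x_1,\dots,\pi_dx_d)$ with distinct primes $\pi_i$, and take $\omega=\mathbf 1$ and $\gamma=1+x_1+\dots+x_d$. Both linear parts are positive definite. The spaces
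$$X_k=P^1+\operatorname{Span}\{H\circ\phi_w:|w|\le k\}$$
increase strictly until they become stationary. By dimension, $X_q$ is invariant under composition with $\phi_\pm$, hence also with $E_\pm$.

Composition with $E_-$ is diagonal on monomials, with distinct eigenvalues. So $X_q$ is spanned by monomials, and one of them has degree $n$. Its composition with $E_+$ contains every monomial of degree at most $n$ with a positive coefficient. Therefore $X_q=P^n$. □

Consider now the following polynomial identities on $\mathbb R^d$, with unknowns $\theta$ and $\Psi\in(P^n)^q$:
$$\Psi(x)=D_s\big(x,\gamma_s(x),\Psi(E_s(x))\big)\quad(s=\pm),\qquad c\cdot\Psi+c_0=H.\tag{2.6}$$
We complete them with the sign condition
$$G\big(x,\gamma_s(x),\Psi(E_s(x))\big)=\gamma(x)\,Q_s(x)\quad(s=\pm),\tag{2.7}$$
where the components of $Q_s$ are polynomials which are positive on $\Omega$.

Under (2.7), the neurons $\mathsf g$ and $\mathsf h$ switch together. Thus (2.2) uses $E_s$ and $D_s$ wherever $s\gamma(x)\ge0$. It follows that (2.6)–(2.7) imply $\mathcal T\Psi=\Psi$, and $F_L\to H$ when $\theta$ is admissible.

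**Proposition 2.1.** *There is a solution $(\theta^*,\Psi^*)$ of (2.6)–(2.7) such that $\theta^*$ is admissible, $E$ is the map of Lemma 2.1, $V=I$, $\partial_yD_\pm=A_\pm$, and $\Psi^*-m$ is affine.*

*Proof.* • Write $H=c\cdot m$ modulo $P^1$. Since $c\ne0$, we can add affine functions to $m$ to obtain $\Psi^0$ with $H=c\cdot\Psi^0$. The maps $\ell_s=\Psi^0-A_s\Psi^0\circ E_s$ are affine. For $\mu,S>0$, set $\Psi^*=\Psi^0+S\mathbf 1$, $c_0=-S\,c\cdot\mathbf 1$, $V=I$ and
$$D_s(x,g,y)=S\mathbf 1+A_s(y-S\mathbf 1)+\ell_s(x)-\mu\,(g-\gamma_s(x))\mathbf 1,\qquad G=D_+-D_- .$$
Then (2.6) holds. The left side of (2.7) equals
$$\big[(A_+-A_-)\Psi^0\circ E_s+\ell_+-\ell_-\big]+\mu\gamma\mathbf 1 .$$
The bracket does not depend on $\mu$ or $S$. It vanishes on the hyperplane $\gamma=0$, where $E_+=E_-$, so it is divisible by $\gamma$. Hence (2.7) holds for large $\mu$, which we fix.

Every row of a matrix in (A2) is a row of $A_+$ or $A_-$, so (A2) holds. On $\Omega\times Y$, with $g=R(\gamma(x))$, one has $|D_s-S\mathbf 1|\le KS+C$ with $C$ independent of $S$. For large $S$, the maps $D_+$, $D_-$ and $D=\max(D_+,D_-)$ therefore take their values in the interior of $Y$.

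• It remains to realize these maps in (2.1). The input layer sets $\mathsf a=R(x+\mathbf 2)$. The recurrent layers are
$$\begin{aligned}
\mathsf a&\leftarrow R\big(E_-(\mathsf a'-\mathbf 2)+\mathsf g\,\omega+\mathbf 2-T\mathsf a_1\mathbf 1\big),&
\mathsf y&\leftarrow R\big(\mathsf y'+\mathsf h-T\mathsf a'_1\mathbf 1\big),\\
\mathsf a'&\leftarrow R\big(\mathsf a-T\mathsf a_1'\mathbf 1\big),&
\mathsf y'&\leftarrow R\big(D_-(\mathsf a'-\mathbf 2,\mathsf g,\mathsf y)-T\mathsf a_1\mathbf 1\big),\\
\mathsf g&\leftarrow R\big(\gamma(\mathsf a-\mathbf 2)-T\mathsf a'_1\big),&
\mathsf h&\leftarrow R\big(G(\mathsf a'-\mathbf 2,\mathsf g,\mathsf y)-T\mathsf a_1\mathbf 1\big).
\end{aligned}$$
The right sides are read in $u_j$ and $v_{j+1}$. The left column defines $u_{j+1}$ and the right column defines $v_j$. Every remaining neuron, in the input layer as well, has zero weights and bias $-1$.

For even $j$ one has $\mathsf a_1\ge1$ and $\mathsf a'=0$. For odd $j$ one has $\mathsf a=0$ and $\mathsf a_1'\ge1$. So, for large $T$, the terms containing $T$ switch off exactly the groups prescribed by the pattern, and they vanish for the other groups. The groups which are on carry $E(x)+\mathbf 2$, $x+\mathbf 2$, $D$ and $D_-$, which are positive. This proves (A3). □

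## 3. A non degenerate manifold of solutions

An exact solution need not attract gradient descent at a geometric rate. The loss could be flat to second order in a direction which leaves the set of solutions. This section shows that no such direction exists at $\theta^*$. Coefficients are those of $\theta^*$ unless other weights are specified.

Let $\dot\theta$ be a variation of the weights. Denote by $r_s\in(P^n)^q$ the derivative of $D_s(x,\gamma_s(x),\Psi^*(E_s(x)))$ in the direction $\dot\theta$, with $\Psi^*$ kept fixed. Set $r_0=\dot c\cdot\Psi^*+\dot c_0\in P^n$. The linearization of (2.6) is
$$\dot\Psi=r_s+A_s\,\dot\Psi\circ E_s\quad(s=\pm),\qquad r_0+c\cdot\dot\Psi=0.\tag{3.1}$$
Let $\mathcal N$ be the space of all $\dot\theta$ for which (3.1) has a solution $\dot\Psi\in(P^n)^q$.

**Lemma 3.1.** *There is a smooth manifold $Z$ of admissible weights which passes through $\theta^*$, has tangent space $\mathcal N$ at $\theta^*$, and has codimension $(q+1)p$. There is also a smooth map $\theta\mapsto\Psi_\theta$ on $Z$ such that $(\theta,\Psi_\theta)$ satisfies (2.6)–(2.7).*

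*Proof.* • The system (2.6) defines a smooth map from the pairs $(\theta,\Psi)$ to $(P^n)^{2q+1}$. We show that its differential at $(\theta^*,\Psi^*)$ is onto.

Since $c\ne0$, a choice of $\dot\Psi$ gives any value to the last component. Varying the incoming weights and biases of $\mathsf y'$ and $\mathsf h$ adds arbitrary affine maps of $(x,y)$ to $D_-$ and $G$, hence to $D_-$ and $D_+$. It changes no other coefficient. The functions $1,x_1,\dots,x_d$ and the components of $\Psi^*\circ E_s$ form a basis of $P^n$. So $(r_+,r_-)$ is arbitrary as well.

The solutions of (2.6) therefore form, locally, a manifold of codimension $(2q+1)p$, whose tangent space is given by (3.1).

• If $\dot\theta=0$, then (3.1) and $E(\Omega)\subset\Omega$ give $\|\dot\Psi\|\le K\|\dot\Psi\|$, so $\dot\Psi=0$. The projection $(\theta,\Psi)\mapsto\theta$ is thus an embedding of a small piece of this manifold. Its image $Z$ has tangent space $\mathcal N$ and codimension $(2q+1)p-qp$.

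• On the hyperplane $\gamma=0$, the two identities in (2.6) have the same arguments. So $VG=D_+-D_-$ vanishes at these arguments. Since $V$ is close to $I$, the left side of (2.7) is divisible by $\gamma$. The quotient depends continuously on $(\theta,\Psi)$. It remains positive on $\Omega$ once $Z$ is taken small enough. □

We denote by $\nabla F_L$ the gradient in $\theta$ computed by backpropagation, with the convention $R'(0)=0$. It is the gradient of the smooth function obtained by freezing the state of every neuron.

A point $x\in\Omega$ is *regular* if its orbit $z_k=E^k(x)$ satisfies $\gamma(z_k)\ne0$ for all $k\ge0$. The other points lie in countably many hyperplanes, so almost every point is regular. For regular $x$, let $s_k$ be the sign of $\gamma(z_k)$ and define
$$U(x)=\sum_{k\ge0}A_{s_0}\cdots A_{s_{k-1}}\,r_{s_k}(z_k),\qquad J(x)\cdot\dot\theta=r_0(x)+c\cdot U(x).\tag{3.2}$$
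This defines a bounded measurable vector field $J$, which is in general discontinuous.

**Lemma 3.2.** *For every regular $x$, one has $\nabla F_L(\theta,x)\to J(x)$ as $(\theta,L)\to(\theta^*,\infty)$.*

*Proof.* • Let $\theta$ be close to $\theta^*$ and $|\dot\theta|\le1$. The network computes
$$z_0=x,\qquad z_{k+1}=E(z_k),\qquad y_L=0,\qquad y_k=D(z_k,y_{k+1}),$$
with the coefficients of $\theta$. These quantities stay in $\Omega$ and $Y$. Differentiate with frozen states. By (A1), $|\dot z_{k+1}|\le\Lambda|\dot z_k|+C$, so $|\dot z_k|\le C\Lambda^k$. By (A2),
$$\dot y_k=B_k\dot y_{k+1}+\beta_k,\qquad\|B_k\|\le K,\qquad|\beta_k|\le C\Lambda^k .$$
Hence $\dot y_0=\sum_{k<L}B_0\cdots B_{k-1}\beta_k$. The terms are bounded by $C(K\Lambda)^k$, uniformly in $\theta$ and $L$.

• Fix $k$ and let $(\theta,L)\to(\theta^*,\infty)$. The orbit converges to that of $\theta^*$. By (2.4) with $\Psi=\Psi^*$, $y_{k+1}$ converges to $\Psi^*(z_{k+1})$. By (2.7) and regularity, the arguments of $\mathsf g$ and $\mathsf h$ at this level have non zero limits of sign $s_k$. Their states are therefore eventually constant, so $B_k\to A_{s_k}$ and $\beta_k$ converges. By dominated convergence, every $\dot y_k$ has a limit, and this limit is $O(\Lambda^k)$.

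• We identify the limit. Write $s=s_k$ and $\widetilde D(x,y)=D_s(x,\gamma_s(x),y)$, and use a prime for derivatives in $x$. The limits satisfy
$$\dot z_{k+1}=E_s'\dot z_k+\dot E_s(z_k),\qquad
\dot y_k=\dot{\widetilde D}\big(z_k,\Psi^*(z_{k+1})\big)+\widetilde D'\dot z_k+A_s\dot y_{k+1}.$$
Differentiating (2.6) in $x$ gives $\Psi^{*\prime}(z_k)=\widetilde D'+A_s\Psi^{*\prime}(z_{k+1})E_s'$. So $U_k=\dot y_k-\Psi^{*\prime}(z_k)\dot z_k$ satisfies
$$U_k=A_sU_{k+1}+\dot{\widetilde D}\big(z_k,\Psi^*(z_{k+1})\big)+A_s\Psi^{*\prime}(z_{k+1})\dot E_s(z_k)=A_sU_{k+1}+r_s(z_k).$$
Since $U_k=O(\Lambda^k)$ and $\dot z_0=0$, we obtain $\dot y_0=U_0=U(x)$. The derivative of the output is then (3.2). □

The next result is the main step. Only one scalar combination of the hidden functions is observed, but self-similarity reveals all the others. The argument is an analogue of the observability criterion for linear systems.

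**Proposition 3.1.** *If $\dot\theta\in\mathcal N$, then $J(x)\cdot\dot\theta=0$ at every regular point. Conversely, if $J(x)\cdot\dot\theta=0$ almost everywhere, then $\dot\theta\in\mathcal N$.*

*Proof.* • If $\dot\Psi$ solves (3.1), iterating this relation along a regular orbit gives $\dot\Psi(x)=U(x)$. The last equation of (3.1) is then the first claim.

• Suppose that $c\cdot U=-r_0$ almost everywhere. By (3.2),
$$U=r_s+A_s\,U\circ E_s\qquad\text{almost everywhere in }\Omega_s.\tag{3.3}$$
Let $|w|\le q$ and $A_w=A_{s_1}\cdots A_{s_k}$. Property 2 of Lemma 2.1 allows us to apply (3.3) $k$ times, starting from any point of $\phi_w(\Omega_0)$ outside a null set. It shows that $U\circ\phi_w-A_wU$ coincides almost everywhere in $\Omega_0$ with an element of $(P^n)^q$.

Multiply by $c^T$ and use $c\cdot U\circ\phi_w=-r_0\circ\phi_w$. We find that $c^TA_wU$ coincides almost everywhere in $\Omega_0$ with an element of $P^n$.

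On the other hand, $H\circ\phi_w=c^TA_wm$ modulo $P^1$. By property 3, the row vectors $c^TA_w$ span $\mathbb R^q$. Therefore $U=\dot\Psi$ almost everywhere in $\Omega_0$, for some $\dot\Psi\in(P^n)^q$.

• For $x$ near $\phi_s(0)$, one has $x\in\Omega_0\cap\Omega_s$ and $E_s(x)\in\Omega_0$. By (3.3), each equation in (3.1) holds on a set of positive measure. These equations are between polynomials, so they hold identically. □

We say that training points $x^1,\dots,x^M$ are *determining* if they are regular and the vectors $J_i=J(x^i)$ span $\mathcal N^\perp$.

**Lemma 3.3.** *Let $M_0=(q+1)p$. There is $\pi_0>0$ such that $M$ independent uniform points in $\Omega$ are determining with probability at least $1-(1-\pi_0)^{\lfloor M/M_0\rfloor}$.*

*Proof.* By Proposition 3.1, $J$ takes its values in $\mathcal N^\perp$, and no proper subspace of $\mathcal N^\perp$ contains $J(x)$ for almost every $x$. So each new point enlarges the span with positive probability, until the span is $\mathcal N^\perp$. This space has dimension $M_0$. Hence $M_0$ points are determining with some probability $\pi_0>0$. It remains to split the sample into independent groups of $M_0$ points. □

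## 4. A gradient descent algorithm

The data are points $x^i\in\Omega$ and values $H_i$, for $1\le i\le M$. We allow errors in the values and set $\delta=\max_i|H_i-H(x^i)|$.

- **Initialization.** Choose weights $\theta^0$ and a step $\eta>0$.
- **Epochs.** Partition $\{1,\dots,M\}$ into batches in any way. For each batch $\mathcal B$ in turn, update
$$\theta\leftarrow\theta-\eta\sum_{i\in\mathcal B}\big(F_L(\theta,x^i)-H_i\big)\nabla F_L(\theta,x^i).\tag{4.1}$$

The partition may change at every epoch. We write $\theta^t$ for the weights after $t$ epochs.

**Theorem 4.1.** *Let $H$ have degree $n\ge2$, let $N\ge3q$, and let the training points be determining. There are positive constants $\varrho,\eta_0,\sigma,C,L_0$, depending only on $H$, $N$ and these points, with the following property. If*
$$|\theta^0-\theta^*|\le\varrho,\qquad L\ge L_0,\qquad\eta\le\eta_0,\qquad\eta t\,(K^L+\delta)\le\varrho,$$
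*then $\theta^t$ is admissible and*
$$\|F_L(\theta^t)-H\|_{L^\infty(\Omega)}\le\mathcal E_L(\theta^t)\le C\left(e^{-\sigma\eta t}+K^L+\delta\right).\tag{4.2}$$

*Proof.* Set $\nu=K^L+\delta$. Let $\Pi$ be the orthogonal projection on $\mathcal N^\perp$.

• Near $\theta^*$, the manifold $Z$ is a graph over $\mathcal N$. So there is a smooth map $\theta\mapsto\zeta(\theta)\in\mathcal N^\perp$ such that
$$\theta-\zeta(\theta)\in Z,\qquad\zeta(\theta^*)=0,\qquad\zeta'(\theta^*)=\Pi .$$
Use $\Psi=\Psi_{\theta-\zeta}$ in (2.5). For the weights $\theta-\zeta$, both $\mathcal T\Psi-\Psi$ and $c\cdot\Psi+c_0-H$ vanish. The polynomials $\Psi$ are uniformly bounded and Lipschitz on $\Omega$, and the coefficients in (2.2) are smooth in $\theta$. Hence, near $\theta^*$,
$$\mathcal E_L(\theta)\le C\left(|\zeta(\theta)|+K^L\right).\tag{4.3}$$

• Let $\kappa\in(0,1)$ be a small number, to be fixed below. By Lemma 3.2, there are $L_0$ and a ball $\mathcal V$ of admissible weights centered at $\theta^*$ with the following properties, for all $\theta\in\mathcal V$ and $L\ge L_0$. One has $\|\zeta'(\theta)-\Pi\|\le\kappa$, and $|\nabla F_L(\cdot,x^i)-J_i|\le\kappa$ for all $i$ on the segment from $\theta-\zeta(\theta)$ to $\theta$.

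Along a segment, $F_L(\cdot,x^i)$ is continuous and piecewise polynomial, and the states of the neurons change finitely many times. It is therefore the integral of $\nabla F_L$. Using (4.3) at the end point $\theta-\zeta$, we get
$$F_L(\theta,x^i)-H_i=J_i\cdot\zeta+O(\kappa|\zeta|+\nu).\tag{4.4}$$
Here and below, the implied constants do not depend on $\kappa$, $\eta$, $L$ or $t$.

• By (4.4), a step (4.1) which starts in $\mathcal V$ is
$$\Delta\theta=-\eta\sum_{i\in\mathcal B}J_iJ_i^T\zeta+O\big(\eta(\kappa|\zeta|+\nu)\big).\tag{4.5}$$
Its length is $O(\eta(|\zeta|+\nu))$. If the step also ends in $\mathcal V$, then $\Delta\zeta=\Pi\Delta\theta+O(\kappa|\Delta\theta|)$. Since $J_i\in\mathcal N^\perp$, formula (4.5) then holds for $\Delta\zeta$ too.

Write $\zeta^k=\zeta(\theta^k)$ and take $\eta\le1$. An epoch has at most $M$ steps. So, as long as the iterates stay in $\mathcal V$, $\zeta$ differs from $\zeta^k$ by $O(\eta(|\zeta^k|+\nu))$ during the epoch which starts at $\theta^k$. Summing over the batches gives
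$$\zeta^{k+1}=(I-\eta\mathsf M)\zeta^k+O\big(\eta(\kappa+\eta)|\zeta^k|+\eta\nu\big),\qquad\mathsf M=\sum_{i=1}^MJ_iJ_i^T .$$
The points are determining, so $\mathsf M\ge2\sigma I$ on $\mathcal N^\perp$ for some $\sigma>0$. We now fix $\kappa$ and $\eta_0$ so small that
$$|\zeta^{k+1}|\le(1-\sigma\eta)|\zeta^k|+C\eta\nu .$$
By induction,
$$|\zeta^k|\le(1-\sigma\eta)^k|\zeta^0|+C\nu.\tag{4.6}$$

• Consider the steps of the first $t$ epochs, up to and including a possible first exit from $\mathcal V$. By (4.5) and (4.6), their total length is at most
$$C\eta\sum_{k<t}\left((1-\sigma\eta)^k|\zeta^0|+\nu\right)\le C\left(|\zeta^0|+\eta t\nu\right)\le C\varrho .$$
If $\varrho$ is small compared with the radius of $\mathcal V$, no exit occurs. Then (4.3) and (4.6) give (4.2). □

**Remark 4.1.** The hidden weights have to be learned. Let $L\to\infty$ in (4.4), with $\delta=0$ and $\kappa$ small. It shows that, near $\theta^*$, the limit of $F_L$ equals $H$ only on $Z$. The codimension of $Z$ is larger than $q+1$. So, from almost every point of the ball, $Z$ cannot be reached by changing only the output coefficients $(c,c_0)$.

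Theorem 4.1 yields an algorithm which needs neither $\theta^*$ nor the constants. Fix $M\ge M_0$ and a non degenerate Gaussian law for all the weights and biases. For $0<\varepsilon<1/2$, set $l=\lceil|\log\varepsilon|\rceil$ and repeat the following trial independently.

- **Sampling.** Draw $M$ uniform points with exact values, Gaussian weights $\theta^0$, and an integer $j\ge1$ with probability $2^{-j}$.
- **Training.** Run (4.1) with $\eta=1/j$ and $L=jl$ for $t=j^2l$ epochs.
- **Test.** Stop if $\theta^t$ is admissible and $\mathcal E_L(\theta^t)<\varepsilon$.

The cost is measured in arithmetic operations and comparisons on real numbers. A random draw counts as one operation.

**Theorem 4.2.** *Let $H$ have degree $n\ge2$, and fix $N\ge3q$, $M\ge M_0$ and the Gaussian law. Each trial succeeds with a probability bounded below by a positive constant independent of $\varepsilon$. The algorithm stops almost surely and returns a network with $\|F_L-H\|_{L^\infty(\Omega)}<\varepsilon$. The mean depth of this network is $O(|\log\varepsilon|)$, and the mean total cost is $O(|\log\varepsilon|^2)$.*

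*Proof.* • The constants in Theorem 4.1 depend on the training points only through $M$, the smallest eigenvalue of $\mathsf M$ on $\mathcal N^\perp$, and the speed of convergence in Lemma 3.2. By Egorov's theorem, this convergence is uniform outside a set of arbitrarily small measure. With Lemma 3.3, we obtain a family of training sets, of positive probability, on which the constants can be taken the same. Independently, $|\theta^0-\theta^*|\le\varrho$ has positive probability.

On these events $\eta t=L=jl$. Fix $j$ so large that $1/j\le\eta_0$, $j\ge L_0$ and, for every $l\ge1$,
$$jl\,K^{jl}\le\varrho,\qquad C\left(e^{-\sigma jl}+K^{jl}\right)<e^{-l}.$$
For this $j$, the test succeeds by Theorem 4.1. The lower bound on the probability does not involve $\varepsilon$. Any accepted network has error less than $\varepsilon$, by (2.5).

• By Definition 2.1 and (2.5), the test is a first order formula over the reals in the variables $(\theta,K^L,\varepsilon)$. This formula depends only on $H$ and $N$. By the Tarski–Seidenberg theorem [3], it is equivalent to a fixed finite Boolean combination of polynomial inequalities. Its cost is therefore bounded.

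An epoch costs $O(MN^2L)$ operations. So a trial has mean cost $O(\sum_j2^{-j}j^3l^2)=O(l^2)$ and mean depth $O(l)$. The number of trials has bounded mean, and Wald's identity concludes the proof. □

## 5. Failure without weight sharing

Two known arguments show that depth and sharing are both needed at fixed width. The first is the counting of affine pieces, as in [15]. The second is the appearance of dead layers at initialization [5, 12].

**Proposition 5.1.** *Let $H$ be a non affine polynomial, and fix $N$.*

1. *There is $c_H>0$ such that every ReLU network with $k$ hidden layers of width $N$, skip connections allowed, has uniform error at least $c_H(N+1)^{-2k}$.*
2. *Give each layer of (2.1) its own weights and biases, initialized as independent centered non degenerate Gaussian variables. There are $C,a>0$ such that, for any depth, data and steps, the probability that some iterate of (4.1) has uniform error at most $\varepsilon$ is at most $C\varepsilon^a$.*

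*Proof.* • Choose a segment in $\Omega$ along which the second derivative of $H$ stays away from zero. On this segment, each layer multiplies the number of affine pieces by at most $N+1$. So some piece has relative length at least $(N+1)^{-k}$. The error on that piece is at least a constant times the square of its length.

• With probability $\pi=2^{-N(N+1)}$, independently for each $j$, all the weights and biases which produce $u_{j+1}$ are negative. Since $u_j\ge0$, one then has $u_{j+1}=0$ for all inputs and all values of the other weights. The gradient with respect to this layer vanishes, so the layer never changes. At all times $v_{j+1}$ is independent of $x$, and the output is that of a network with $2j+2$ hidden layers.

For small $\varepsilon$, let $k$ be the largest integer with $c_H(N+1)^{-4k}>\varepsilon$. By the first claim, accuracy $\varepsilon$ requires that the layers $u_1,\dots,u_k$ exist and that none of them is dead. This has probability at most $(1-\pi)^k\le C\varepsilon^a$. □

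## 6. Discussion

### 6.1. Complexity

In [8] the number of trained parameters is $O(|\log\varepsilon|)$, while one evaluation costs a power of $1/\varepsilon$. In Theorem 4.2 the numbers of parameters and of data per trial are bounded, and one evaluation costs $O(|\log\varepsilon|)$ on average. By Proposition 5.1, this order of depth is optimal at fixed width. The same network with independent layers needs at least of the order of $\varepsilon^{-a}$ restarts.

These statements are asymptotic in $\varepsilon$ for a fixed polynomial. Their constants include the inverse of the Gaussian mass of a small ball and the cost of a quantifier elimination. We make no claim of practical efficiency.

### 6.2. Open problems

The first problem is to estimate the basin, in particular its dependence on $n$ and $d$, and to find a simple initialization for which it has large probability.

The second is to remove the skip connections. They give the decoder access to the orbit $(z_k)$ in reverse order, and our construction relies on this.

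The third concerns non polynomial targets. Theorem 4.1 applies to any function within a small distance $\delta$ of $H$, with a final error $O(\delta)$, but the allowed distance depends on $H$. Convergence for a general analytic function would require constants which are controlled along a sequence of polynomial approximations.
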